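# Every Training Sample Is Either Reconstructible or Can Be Made Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) is known to limit training data reconstruction. However, most learners are not private, attacks on them often recover only part of the training set, and the remaining samples come with no guarantee. In this paper, we show that the remaining samples can always be given DP. For every learning algorithm, we construct a mechanism that releases the trained model unchanged, together with a list of training samples. With high probability, an adversary choosing among $M$ candidates could have recovered every listed sample exactly. Every unlisted sample is protected by worst-case $(\epsilon,\delta)$-DP. The price is a polynomial amount of extra data, and some polynomial price is unavoidable. It follows that the number of samples a task forces us to expose is the number it forces us to exempt from DP. We compute this number exactly for standard classifiers: it is $d$ for halfspaces in $d$ dimensions, and $wd$ for threshold networks with $w$ hidden units.

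## 1 Introduction

A trained model can reveal individual training samples verbatim (Carlini et al., 2021). Guo et al. (2022) showed that Rényi DP and Fisher information leakage both lower bound the error of unbiased reconstruction attacks. Other work has extended and sharpened such guarantees (Balle et al., 2022; Hayes et al., 2023; Cairney-Leeming et al., 2026). All of these results start from a privacy guarantee and conclude that reconstruction fails.

The experiments of Guo et al. suggest a picture that extends beyond private learners: a few samples are recovered almost perfectly, while most appear safe. There are several obstacles to making this picture a theorem: 1. The failure of an attack is not a privacy guarantee, since it need not survive side information or a second release. 2. The list of vulnerable samples is itself sensitive, so announcing it can expose samples that are not on it. 3. When a task cannot be solved privately, privacy lower bounds do not say *how many* samples must be lost.

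In this work, we prove an all-or-nothing law for arbitrary learners. Let $\mathcal A$ be any algorithm on $n$ samples, and consider an adversary who must pick training samples out of $M$ candidates. Given $\mathrm{poly}(n)\cdot M\log(1/\delta)/\epsilon$ samples, we can run $\mathcal A$ on $n$ of them and release its model along with a set $E$. The adversary could have recovered all of $E$ anyway, and the whole release, including $E$, is $(\epsilon,\delta)$-DP for every sample outside $E$. Nothing is assumed about the learner, the model size or the data distribution.

Furthermore, the law turns privacy lower bounds into attacks. If a task cannot be solved by exempting $k$ samples from DP, then one randomized attack recovers $k+1$ samples from every accurate learner. For classification, this refines the dichotomy between privately learnable and unlearnable classes (Alon et al., 2019b; Bun et al., 2020) into a count. Halfspaces in $d$ dimensions can be learned with DP for all but $d$ examples, and every sufficiently accurate learner gives away $d$ examples on some distribution, whatever its sample size.

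## 2 Background

**Data reconstruction attacks.** In the game of Guo et al. (2022) and Balle et al. (2022), the adversary knows all training samples but one. Hayes et al. (2023) study the case where the missing sample comes from a finite list of candidates. Levi and Dagan (2026) draw the entire training set from such a list, and convert accurate membership tests into reconstruction attacks. Identifying members of a known population is also the goal of tracing attacks (Bun et al., 2014; 2015).

**Differential privacy.** A mechanism $\mathcal B$ is $(\epsilon,\delta)$-DP (Dwork et al., 2006) if
$$\mathbb P(\mathcal B(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal B(D')\in O)+\delta \tag{1}$$
for all events $O$ and all datasets $D,D'$ that differ in one position. Some variants exempt part of the data, such as a public sample (Alon et al., 2019a) or a targeted subpopulation (Kearns et al., 2016). We take $\epsilon\le1$ and $\delta\le 1/e$ throughout. The notation $\tilde O$ hides logarithmic factors in $n$ and in the error parameters $\eta,\gamma$.

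**From weaker guarantees to DP.** Blanc et al. (2025) show that any privacy measure obeying four axioms, including strong composition, is polynomially equivalent to DP. Security against attacks need not compose (Cohen and Nissim, 2020), and we assume no such property. Dharangutte and Sanyal (2026) characterize private PAC learning through the output mass that survives deletions of samples. These results concern settings where every sample can be protected, whereas we study learners that do leak.

## 3 Formalizing Reconstruction and Disclosure

**Motivation.** We want a per-sample account of leakage that can be published. Guo et al. (2022) note that their per-sample scores should be kept secret, and Redberg and Wang (2021) show how to publish related scores for objective perturbation. Carlini et al. (2022) observe that removing the most vulnerable samples makes others vulnerable. A valid account must therefore include the effects of its own release.

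**Threat model.** Let the data space $\mathcal Z$ and model space $\mathcal H$ be countable. Each sample carries an independent uniform tag in $[0,1]$, which the learner ignores. Tags only distinguish copies of the same value, so that collections of samples are sets. The learner receives its $n$ samples in random order, and $\mathcal A(h\mid S)$ is the probability that it outputs $h$ on $S$.

In the *lineup game*, we draw $S\sim P^n$ and $h\leftarrow\mathcal A(S)$. A *lineup* $U$ of size $M>n$ consists of $S$ and $M-n$ fresh *decoys* from $P$. The adversary sees $(h,U)$ and names elements of $U$ that it believes lie in $S$. The posterior probability that a fixed set $F$ lies in $S$ is
$$\mathrm{conf}(F\mid h,U)=\frac{\sum_{F\subseteq S'\subseteq U}\mathcal A(h\mid S')}{\sum_{S'\subseteq U}\mathcal A(h\mid S')},$$
where the sums range over sets of size $n$. This quantity does not depend on $P$.

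The game differs from that of Guo et al. in two ways: 1. The adversary is told no training sample, but has a finite list of candidates, which may be arbitrarily long. 2. Success means exact recovery. Without $h$, a guess is correct with probability $n/M$.

**Privacy outside a disclosure.** Consider a mechanism on $D\in\mathcal Z^N$ that outputs either $\bot$ or a pair $(h,E)$, where $E\subseteq[N]$ is its *disclosure*. We identify positions with the samples they hold, and regard $\bot$ as having $E=\emptyset$. The mechanism is **$(\epsilon,\delta)$-DP outside its disclosure** if (1) holds for every position $i$, all $D,D'$ that differ only at $i$, and every set $O$ of outputs with $i\notin E$.

This is a worst-case guarantee. It continues to hold if the samples in $E$ are published in full, since $D$ and $D'$ agree on them.

## 4 Privacy Guarantee From Reconstruction

Our main result applies to every learner. All proofs are given in Appendix B.

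**Theorem 1.** *Let $\mathcal A$ be any learner on $n$ samples, let $M>n$, and let $\eta\in(0,1/2]$. There is a mechanism $\mathcal B$ on*
$$N=\tilde O\!\left(\frac{n^6}{\eta^{11}}\right)\cdot\frac{M\log(1/\delta)}{\epsilon}$$
*samples that trains $h\leftarrow\mathcal A(S)$ on a uniformly random $n$-subset $S$ of its input, outputs either $\bot$ or $(h,E)$ with $E\subseteq S$, and has the following properties.*

1. *$\mathcal B$ is $(\epsilon,\delta)$-DP outside its disclosure.*
2. *Let $P$ be any distribution, let $D\sim P^N$, and let $U$ be a fresh lineup of size $M$ around $S$. With probability at least $1-\eta$, $\mathcal B$ outputs $(h,E)$ and*
$$E\subseteq\mathtt{Att}(h,U)\subseteq S,$$
*where $\mathtt{Att}(h,U)=\{z\in U:\mathrm{conf}(\{z\}\mid h,U)\ge1-\eta/4n\}$.*

**Observations.** We point out four features of Theorem 1.

1. *The model is not perturbed.* It is exactly what $\mathcal A$ produces from $n$ i.i.d. samples. The other samples serve only to choose $E$ and to decide whether to release.

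2. *A weak adversary determines who can be protected from a strong one.* The attack sees neither $E$ nor $P$, and is told no training sample. Yet the samples it misses are protected against an adversary who knows all other data. Subsampling alone would give only $\delta=n/N$.

3. *Undisclosed samples resist all reconstruction attacks, biased or not.* Fix the other samples and draw $z_i$ from any prior. Let an adversary map each output $o$ to a set $R(o)$ of prior mass at most $\kappa$, such as a small ball around its estimate. Comparing with a dataset that has a fixed value at position $i$ gives, as in Balle et al. (2022),
$$\mathbb P\big(i\notin E,\ z_i\in R(o)\big)\le e^\epsilon\kappa+\delta. \tag{2}$$

4. *The guarantee composes.* The proof of basic composition applies to the outputs in which $i$ is never disclosed. Several releases therefore protect every sample outside the union of their disclosures.

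**Tightness.** The factor $M\log(1/\delta)/\epsilon$ is optimal for small $\delta$, and a further factor of at least $n$ is necessary.

**Theorem 2.** *Let $M\ge100n$, $\eta\le0.1$ and $\delta\le(\epsilon/Mn)^2$. Let $\mathcal A$ output the multiset of its training values in $\mathcal Z=\mathbb N$. Any mechanism as in Theorem 1, with any attack in place of $\mathtt{Att}$, has $N=\Omega(nM\log(1/\delta)/\epsilon)$.*

## 5 Private Release with Disclosure

Theorem 1 follows from a version with a *disclosure budget* $k$, whose cost is polynomial in $k$ rather than $n$. Up to a small error, the mechanism abstains only when $k+1$ samples can be reconstructed.

**Theorem 3.** *Let $\mathcal A$ be any learner on $n$ samples, $M>n$, $0\le k\le n$ and $\eta,\gamma\in(0,1/2]$. There is a mechanism $\mathcal B$ on*
$$N=\tilde O\!\left(\frac{(k+1)^4}{\eta^9\gamma^2}\right)\cdot\frac{M\log(1/\delta)}{\epsilon}$$
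*samples that discloses at most $k$ samples and is $(\epsilon,\delta)$-DP outside its disclosure. It trains $h\leftarrow\mathcal A(S)$ on a uniformly random $n$-subset $S$, chooses $E\subseteq S$ with $|E|\le k+1$, and outputs $(h,E)$ or $\bot$. For every $P$, with $D$ and $U$ as in Theorem 1, the following hold together with probability at least $1-\eta$:*

1. *$\mathrm{conf}(E\mid h,U)\ge1-\gamma$.*
2. *$\mathcal B$ outputs $(h,E)$ unless $|E|=k+1$.*

For $k=0$, nothing is disclosed, and the essential ingredient is the filter of Section 5.2. The difficulty lies in $k\ge1$. It is not enough to disclose whatever an attack finds. That set carries up to about $k\log n$ bits, which may identify further training samples, or the decoys used to run the attack.

### 5.1 Choosing the Disclosure

A *rule* $\pi(E\mid S,h)$ is a conditional distribution on subsets $E\subseteq S$ of size at most $k+1$. Set
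$$T_0=\left\lceil\frac{k+1}{\eta}\right\rceil,\qquad b=\left\lceil\frac{16T_0^2\log(n+1)}{\eta^2\gamma^2}\right\rceil,\qquad M'=n+b(M-n).$$
Draw $S\sim P^n$, $h\leftarrow\mathcal A(S)$ and $E\sim\pi(\cdot\mid S,h)$. Let $U$ and $V$ be fresh lineups around $S$ of sizes $M$ and $M'$. A rule can disclose too little or too much, which we measure by
$$\mathrm{leak}(\pi)=\max_a\ \mathbb P\big(|E|\le k,\ a(h,E,V)\in S\big),$$
$$\mathrm{excess}(\pi)=\mathbb P\big(\mathrm{conf}(E\mid h,U)<1-\gamma\big).$$
Here $a$ ranges over attacks that name one element of $V\setminus E$. The maximum is attained by the *Bayes attack against $\pi$*. It weights each $n$-subset $S'\subseteq V$ by $\mathcal A(h\mid S')\pi(E\mid S',h)$ and names the most likely element of $V\setminus E$, breaking ties by tag. This attack does not need to know $P$.

**Lemma 1.** *For every $P$, some rule $\pi$ has $\mathrm{leak}(\pi)\le\eta$ and $\mathrm{excess}(\pi)\le\eta$.*

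The proof repeatedly attacks the current disclosure and adds what the attack finds. As in correlation rounding (Raghavendra and Tan, 2012), some round makes little progress. The key step is that an adversary with the smaller lineup can imitate the whole process without knowing $S$.

**Learning the rule.** The rule in Lemma 1 depends on $P$, so we must learn one from extra samples $W$ without exposing them. We do so by minimizing a strongly convex objective, which forces independent runs to produce nearly the same rule. This combines regularized dual averaging (Xiao, 2010) with the principle that strong convexity gives stability (Bousquet and Elisseeff, 2002).

Let $\lambda=\eta/((k+1)\log(n+1))$, and let $T$ be the least positive integer with $(1+\log T)/T\le\lambda^2\eta^2$. Let $W$ consist of batches $W_1,\dots,W_T$ of $M'-n$ samples each, and let $W_t^0$ be a random subset of $W_t$ of size $M-n$. For all $S,h,E$, define recursively
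$$\pi_t(E\mid S,h)\propto\exp\Big(-\frac1{\lambda t}\sum_{s<t}\ell_s(E;S,h)\Big),$$
$$\ell_t(E;S,h)=\mathbf 1\big[|E|\le k,\ a_t(h,E,S\cup W_t)\in S\big]+\mathbf 1\big[\mathrm{conf}(E\mid h,S\cup W^0_t)<1-\gamma\big],$$
where $a_t$ is the Bayes attack against $\pi_t$. The learned rule is $\pi_W=\frac1T\sum_t\pi_t$.

**Lemma 2.** *Let $W,W'$ and $S$ be drawn independently from $P$, and let $h\leftarrow\mathcal A(S)$. Then*
$$\mathbb E\big[\mathrm{leak}(\pi_W)+\mathrm{excess}(\pi_W)\big]\le4\eta,\qquad \mathbb E\,\mathrm{TV}\big(\pi_W(\cdot\mid S,h),\pi_{W'}(\cdot\mid S,h)\big)\le\eta.$$

### 5.2 Filtering the Output

Lemma 2 is an average-case statement. To obtain worst-case privacy, we keep only the output mass that survives deleting a few undisclosed samples. This step is in the spirit of propose-test-release (Dwork and Lei, 2009). Minimizing over deletions is used by Linder et al. (2025), and Dharangutte and Sanyal (2026) apply it to output probabilities with geometric weights.

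Let $\mathcal G$ pick a uniformly random set $I\subseteq[N]$ of size $m$, read only those positions, and output $\bot$ or $o=(h,E)$ with $E\subseteq I$. For $o\ne\bot$ and $\Delta\subseteq[N]$, put
$$Q_D(o;\Delta)=\mathbb P\big(\mathcal G(D)=o,\ (I\setminus E)\cap\Delta=\emptyset\big),\qquad Q_{D,j}(o)=\min_{|\Delta|\le j}Q_D(o;\Delta).$$
Let $J=\lceil\log(1/\delta)/\epsilon\rceil$, and let $\omega_j\propto e^{\epsilon j}$ be probabilities on $\{0,\dots,J\}$. The *filtered mechanism* runs $\mathcal G$ and releases an output $o\neq\bot$ with probability
$$(1-\eta)\sum_{j=0}^J\omega_j\,\frac{Q_{D,j}(o)}{Q_{D,0}(o)}. \tag{3}$$
Otherwise it outputs $\bot$. Let $\Delta(D,o)$ attain the minimum in $Q_{D,J}(o)$.

**Lemma 3.** *If $N\ge mJ/\eta$, the filtered mechanism is $(\epsilon,\delta)$-DP outside its disclosure. On every $D$, the probability that it suppresses an output $o\ne\bot$ is at most*
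$$\eta+\mathbb P\big(o\ne\bot,\ \Delta(D,o)\cap(I\setminus E)\ne\emptyset\big).$$

**Algorithm 1: Private release with disclosure.**

1. **Input:** $D\in\mathcal Z^N$, where $m=n+T(M'-n)$ and $N=\lceil mJ/\eta\rceil$.
2. Draw $N$ uniform tags and attach them to the positions in increasing order.
3. Choose disjoint random subsets $S,W_1,\dots,W_T$ of the required sizes, and let $I$ be their union.
4. Draw $h\leftarrow\mathcal A(S)$ and $E\sim\pi_W(\cdot\mid S,h)$.
5. Set $o=(h,E)$ if $|E|\le k$, and $o=\bot$ otherwise.
6. **Return:** $o$ filtered by (3), where $\mathcal G$ consists of steps 2–5.

## 6 Reconstruction From Privacy Lower Bounds

A *task* is a family of distributions $P$, each with a set of valid models. Let $v(N,k)$ be the supremum of
$$\inf_P\ \mathbb P_{D\sim P^N}(\mathcal B\text{ releases a valid model})$$
over mechanisms $\mathcal B$ that disclose at most $k$ samples and are $(\epsilon,\delta)$-DP outside their disclosure.

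**Theorem 4.** *Consider a task with finite $\mathcal Z$ and $\mathcal H$. Let $k<n<M$, and take $N$ from Theorem 3 with $\gamma=\eta$. There is a distribution over pairs $(P,\mathtt{Att})$ such that every learner on $n$ samples satisfies, in the lineup game of size $M$,*
$$\mathbb P\big(h\text{ is valid, and }\mathtt{Att}(h,U)\text{ is not a set of }k+1\text{ training samples}\big)\le v(N,k)+3\eta.$$

The converse follows from (2). Regard a mechanism with disclosure budget $k$ as a learner on $N$ samples, in a lineup of size $M^+$. Any $k+1$ training samples include an undisclosed one. Given the other samples, each sample is uniform over $M^+-N+1$ candidates. Hence an attack that names $k+1$ samples succeeds with probability at most
$$N\left(\frac{(k+1)e^\epsilon}{M^+-N+1}+\delta\right).$$
Up to polynomial changes in the sample and lineup sizes, limiting reconstruction to $k$ samples is therefore equivalent to providing DP to all but $k$.

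## 7 Applications

Let $\mathcal C$ be a countable class of binary classifiers on a countable domain. In the examples below, inputs and weights are rational. Let $\Pi(M)$ be the largest number of labelings that $\mathcal C$ induces on $M$ points.

We say that $\mathcal C$ *contains $r$ independent thresholds* if, for every $L$, there are points $x_{j,i}$ with $j\in[r]$ and $i\in[L]$ on which $\mathcal C$ realizes the labeling $\mathbf 1[i\le t_j]$ for every $t\in\{0,\dots,L\}^r$. Such configurations are called ird-patterns in model theory (Guingona and Hill, 2015).

**Theorem 5.**

1. *Suppose that $\Pi(M)=o(M^{r+1})$. For all $\alpha,\eta,\epsilon$ there is a $C$ such that, for every $\delta$, a mechanism on at most $C\log(1/\delta)$ examples learns every realizable distribution to error $\alpha$ with probability at least $1-\eta$, discloses at most $r$ examples, and is $(\epsilon,\delta)$-DP outside its disclosure.*

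2. *Suppose that $\mathcal C$ contains $r$ independent thresholds. For all $n$ and $\kappa,\eta>0$, there is a distribution over pairs $(P,\mathtt{Att})$, with $P$ realizable, such that the following holds for every learner on $n$ i.i.d. examples, proper or improper. The attack sees only $h$ and outputs $r$ distinct examples. With probability at least $1-\eta$, at least $(1-32\,\mathrm{err}_P(h))\,r$ of them are training examples of probability at most $\kappa$ under $P$.*

When the error is below $1/(32r)$, all $r$ guesses are correct. Without the model, an example of probability at most $\kappa$ can be guessed with probability at most $n\kappa$, which is arbitrarily small. If both parts apply with the same $r$, then $r$ is exactly the number of examples that accurate learning must expose.

### 7.1 Linear Classifiers

Affine halfspaces in $d$ dimensions have $\Pi(M)=O(M^d)$ (Cover, 1965). They also contain $d$ independent thresholds. Take vertical lines through $d$ affinely independent points of $\mathbb Q^{d-1}$. The graph of an affine function can cross these lines at any prescribed heights.

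**Result.** The number of exposed examples is exactly $d$, for every sufficiently small target error $\alpha$. By comparison, the agnostic learner of Alon et al. (2019a) exempts about $d/\alpha$ examples chosen in advance.

### 7.2 Neural Networks

Consider networks with $d\ge2$ inputs, one hidden layer of $w$ threshold units, and a threshold output unit. There are at most $2^{2^w}$ output gates, so $\Pi(M)=O(M^{wd})$.

These networks compute all intersections of $w$ halfspaces. Take a polyhedron with $w$ facets, and place short transversal segments through $d$ affinely independent interior points of each facet. Each facet can be moved to cross its own segments at prescribed places without meeting the others. This gives $wd$ independent thresholds.

**Result.** The number of exposed examples is exactly $wd$, one for each degree of freedom of the decision boundary.

## 8 Discussion

We showed that, given polynomially more data, the leakage of any learner can be confined to samples that were already exactly reconstructible. This gives a per-sample converse to the reconstruction bounds of Guo et al. (2022). It also makes the number of exposed samples a property of the task, which we computed for linear classifiers and threshold networks.

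The closest result on the attack side is that of Levi and Dagan (2026). They start from a given membership test, and obtain an efficient attack on sample-optimal learners in stochastic convex optimization. Theorem 4 needs only a privacy lower bound and covers every finite task, but its attack need not be efficient.

**Limitations.** Several questions remain open.

1. Algorithm 1 uses the output probabilities of $\mathcal A$ and takes exponential time. It is a structural result and not a practical training method.

2. The overhead in Theorem 1 lies between $n$ and $\tilde O(n^6)$. The sample size is also linear in $M$, so it is polynomial only when the lineup is.

3. The distributions in part 2 of Theorem 5 come from a Ramsey-theoretic lower bound and need extremely high numerical precision.

4. The two parts of Theorem 5 do not match for every class. We conjecture that the number of independent thresholds is the exact answer for every class of finite VC dimension. The case $r=0$ follows from Bun et al. (2020).

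## References

- Alon, N., Bassily, R., and Moran, S. Limits of private learning with access to public data. *NeurIPS*, 2019a.
- Alon, N., Livni, R., Malliaris, M., and Moran, S. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019b.
- Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- Blanc, G., Pires, W., and Pitassi, T. Differential privacy from axioms. arXiv:2511.21876, 2025.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- Bun, M., Livni, R., and Moran, S. An equivalence between private classification and online prediction. *FOCS*, 2020.
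- Cairney-Leeming, M., Bombari, S., and Mondelli, M. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- Carlini, N., et al. Extracting training data from large language models. *USENIX Security*, 2021.
- Carlini, N., et al. The privacy onion effect: Memorization is relative. *NeurIPS*, 2022.
- Cohen, A. and Nissim, K. Towards formalizing the GDPR's notion of singling out. *PNAS*, 2020.
- Cover, T. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- Dharangutte, P. and Sanyal, A. The sample complexity of private PAC learning. arXiv:2612.50950, 2026.
- Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.
- Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.
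- Guingona, V. and Hill, C. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Ann. Pure Appl. Logic*, 2015.
- Guo, C., Karrer, B., Chaudhuri, K., and van der Maaten, L. Bounding training data reconstruction in private (deep) learning. *ICML*, 2022.
- Hayes, J., Mahloujifar, S., and Balle, B. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.
- Kearns, M., Roth, A., Wu, Z. S., and Yaroslavtsev, G. Private algorithms for the protected in social network search. *PNAS*, 2016.
- Levi, A. and Dagan, Y. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
- Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. *STOC*, 2025.
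- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Redberg, R. and Wang, Y.-X. Privately publishable per-instance privacy. *NeurIPS*, 2021.
- Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

## Appendix A: Information Inequalities and Private Learning Bounds

We use three standard inequalities. Logarithms are natural, and $\mathrm{Ent}$ denotes Shannon entropy.

- *Pinsker:* $\mathrm{KL}(p\|q)\ge2\,\mathrm{TV}(p,q)^2$.
- *Hoeffding's lemma:* if $\ell\in[0,2]$, then $\log\mathbb E e^{-s\ell}\le-s\,\mathbb E\ell+s^2/2$.
- *Superadditivity:* if $B_1,\dots,B_b$ are independent and $Y$ is discrete, then $\sum_jI(B_j;Y)\le\mathrm{Ent}(Y)$.

The next two results are used only for part 2 of Theorem 5.

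**Theorem A.1** (Alon et al., 2019b). *There is a constant $c>0$ with the following property. Suppose that a $(0.1,\,c/(s^2\log s))$-DP algorithm on $s$ examples has error at most $1/16$, with probability at least $15/16$, on every distribution realizable by a threshold on $[L]$. Then $s=\Omega(\log^*L)$, even if the algorithm is improper.*

**Theorem A.2** (Kasiviswanathan et al., 2011). *Given $q$ fixed classifiers and $O(\log(2q))$ examples, a $(0.1,0)$-DP algorithm selects one whose error is within $1/48$ of the best, with probability at least $31/32$.*

## Appendix B: Proofs

We prove the three lemmas first, then the theorems.

### Proof of Lemma 1

*Construction.* Start with $E_0=\emptyset$. Let $\rho_{t-1}$ be the conditional law of $E_{t-1}$ given $(S,h)$, and in this proof let $a_t$ be the Bayes attack against $\rho_{t-1}$. If $|E_{t-1}|=k+1$, put $E_t=E_{t-1}$. Otherwise draw a fresh lineup $V_t$ of size $M'$ around $S$ and put
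$$E_t=E_{t-1}\cup\big(\{a_t(h,E_{t-1},V_t)\}\cap S\big).$$
The set grows in step $t$ with probability $\mathrm{leak}(\rho_{t-1})$, and its size never exceeds $k+1$. Hence $\mathrm{leak}(\rho_t)\le(k+1)/T_0\le\eta$ for some $t<T_0$. It remains to bound $\mathrm{excess}(\rho_t)$ for every $t<T_0$.

*Imitation.* Define a second process that uses only $(h,U)$ and fresh samples. Start with $\hat E_0=\emptyset$, and stop adding elements at size $k+1$. In step $t$, extend $U$ by $(b-1)(M-n)$ fresh samples to a set $\hat V_t$, and put
$$\hat E_t=\hat E_{t-1}\cup\big(\{a_t(h,\hat E_{t-1},\hat V_t)\}\cap U\big).$$
Let $\hat\mu_t$ be the law of $(S,h,U,\hat E_t)$. Let $\mu_t$ be the law of $(S,h,U,E_t)$, in which $U\setminus S$ is independent of $(S,h,E_t)$. We claim that
$$\mathrm{TV}(\hat\mu_t,\mu_t)\le t\beta,\qquad\text{where }\beta=\frac1b+\sqrt{\frac{\log(n+1)}{2b}}. \tag{4}$$
Applying a common randomized map does not increase total variation. By induction, it therefore suffices to show that the imitation step, applied to $\mu_{t-1}$, gives a law within $\beta$ of $\mu_t$.

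Work under $\mu_{t-1}$ and condition on $(S,h,E_{t-1})$. If $|E_{t-1}|=k+1$, neither process moves. Otherwise $\hat V_t\setminus S$ consists of $b$ i.i.d. blocks of $M-n$ decoys, the first being $B_1=U\setminus S$. The element $e=a_t(h,E_{t-1},\hat V_t)$ is a symmetric function of these blocks.

By symmetry, $e\in B_1$ with probability at most $1/b$. Outside this event, intersecting $\{e\}$ with $U$ gives the same result as $Y=\{e\}\cap S$.

The variable $Y$ takes at most $n+1$ values, so symmetry and superadditivity give $I(B_1;Y)\le\log(n+1)/b$. By Pinsker's inequality, the law of $(B_1,Y)$ is within $\sqrt{\log(n+1)/2b}$ of the product of its marginals. That product is exactly the step defining $\mu_t$. This proves (4).

*Conclusion.* Given $(h,U)$, the set $\hat E_t$ is independent of $S$. Since $E_t\subseteq S$ always holds, (4) gives
$$\mathbb E\big[1-\mathrm{conf}(\hat E_t\mid h,U)\big]=\mathbb P(\hat E_t\not\subseteq S)\le t\beta.$$
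A second use of (4) gives $\mathbb E[1-\mathrm{conf}(E_t\mid h,U)]\le2t\beta$. Our choice of $b$ ensures $2T_0\beta\le\eta\gamma$, so Markov's inequality gives $\mathrm{excess}(\rho_t)\le\eta$. ∎

### Proof of Lemma 2

Define
$$\Phi(\pi)=\mathrm{leak}(\pi)+\mathrm{excess}(\pi)-\lambda\,\mathbb E\,\mathrm{Ent}\big(\pi(\cdot\mid S,h)\big),\qquad\Phi^*=\inf_\pi\Phi(\pi).$$
The first term is a maximum of linear functions and the second is linear, so $\Phi$ is convex. There are at most $(n+1)^{k+1}$ choices of $E$, so the subtracted term lies in $[0,\eta]$. Lemma 1 gives $\Phi^*\le2\eta$.

*Regret.* Fix $S,h,W$. Write $p_t=\pi_t(\cdot\mid S,h)$ and $g_t=\sum_{s\le t}\ell_s(\cdot\,;S,h)$. Let
$$\Psi_t(g)=\min_p\big\{\langle g,p\rangle-\lambda t\,\mathrm{Ent}(p)\big\},$$
which equals $-\lambda t\log\sum_Ee^{-g(E)/\lambda t}$ for $t\ge1$. The minimizer for $\Psi_t(g_{t-1})$ is $p_t$, so
$$\Psi_t(g_{t-1})\ge\Psi_{t-1}(g_{t-1})-\lambda\,\mathrm{Ent}(p_t).$$
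By Hoeffding's lemma,
$$\Psi_t(g_t)-\Psi_t(g_{t-1})=-\lambda t\log\mathbb E_{p_t}e^{-\ell_t/\lambda t}\ge\langle\ell_t,p_t\rangle-\frac1{2\lambda t}.$$
Sum both inequalities over $t$ and use $\Psi_0(0)=0$. For every distribution $p$, we obtain
$$\sum_{t=1}^T\big[\langle\ell_t,p_t\rangle-\lambda\,\mathrm{Ent}(p_t)\big]\le\sum_{t=1}^T\big[\langle\ell_t,p\rangle-\lambda\,\mathrm{Ent}(p)\big]+\frac{1+\log T}{2\lambda}. \tag{5}$$

*Optimality.* The rule $\pi_t$ and the attack $a_t$ depend only on the earlier batches. Conditional on those batches, $S\cup W_t$ and $S\cup W_t^0$ are fresh lineups. For any fixed rule $\pi$, the conditional expectation of $\langle\ell_t,\pi(\cdot\mid S,h)\rangle$ is therefore at most $\mathrm{leak}(\pi)+\mathrm{excess}(\pi)$. Equality holds for $\pi=\pi_t$, because $a_t$ is optimal against it.

Take $p=\pi(\cdot\mid S,h)$ in (5), take expectations, and then take the infimum over $\pi$. By convexity and the choice of $T$,
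$$\mathbb E\,\Phi(\pi_W)\le\Phi^*+\frac{\lambda\eta^2}{2}. \tag{6}$$
Hence $\mathbb E[\mathrm{leak}(\pi_W)+\mathrm{excess}(\pi_W)]\le2\eta+\lambda\eta^2/2+\eta\le4\eta$.

*Stability.* For distributions $p,p'$ with midpoint $\bar p$, Pinsker's inequality gives
$$\mathrm{Ent}(\bar p)-\frac{\mathrm{Ent}(p)+\mathrm{Ent}(p')}2=\frac{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)}2\ge\frac{\mathrm{TV}(p,p')^2}2.$$
Applying this to the midpoint of $\pi_W$ and $\pi_{W'}$ yields
$$\Phi^*\le\mathbb E\,\Phi(\pi_W)-\frac\lambda2\,\mathbb E\,\mathrm{TV}\big(\pi_W(\cdot\mid S,h),\pi_{W'}(\cdot\mid S,h)\big)^2.$$
By (6), the expected squared distance is at most $\eta^2$. Jensen's inequality completes the proof. ∎

### Proof of Lemma 3

Write $B_D$ for the output law of the filtered mechanism, so that $B_D(o)=(1-\eta)\sum_j\omega_jQ_{D,j}(o)$ for $o\ne\bot$. Let $D,D'$ differ only at $i$.

Consider $o=(h,E)$ with $i\notin E$, and let $\Delta$ attain $Q_{D',j}(o)$. The event defining $Q_D(o;\Delta\cup\{i\})$ forces $i\notin I$, so it has the same probability on both datasets. Therefore
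$$Q_{D,j+1}(o)\le Q_D(o;\Delta\cup\{i\})=Q_{D'}(o;\Delta\cup\{i\})\le Q_{D',j}(o).$$
Since $\omega_{j+1}=e^\epsilon\omega_j$, it follows that
$$B_D(o)\le e^\epsilon B_{D'}(o)+\omega_0Q_{D,0}(o).$$
Summed over $o$, the last terms total at most $\omega_0\le e^{-\epsilon J}\le\delta$.

Next consider $\bot$. For all $o\neq\bot$ and all $\Delta$,
$$Q_{D'}(o;\Delta)\le Q_D(o;\Delta)+\mathbb P(\mathcal G(D')=o,\ i\in I).$$
The same inequality holds for the minima over $\Delta$. Summing over $o$ gives $B_D(\bot)\le B_{D'}(\bot)+m/N$. We have $B_{D'}(\bot)\ge\eta$ and $m/N\le\eta/J\le\epsilon\eta$, so $B_D(\bot)\le e^\epsilon B_{D'}(\bot)$. This proves privacy.

Finally, $Q_{D,j}\ge Q_{D,J}$ for every $j\le J$. The probability of suppression is thus at most $\eta+\sum_o(Q_{D,0}(o)-Q_{D,J}(o))$, and this sum is the probability in the statement. ∎

### Proof of Theorem 3

We use Algorithm 1. Privacy follows from Lemma 3. When $D\sim P^N$, the tagged dataset is an i.i.d. sample whose positions are the ranks of its tags. In particular, $S$ and $W$ are independent samples.

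The first conclusion fails with probability $\mathbb E\,\mathrm{excess}(\pi_W)$. By Lemma 3, the second fails with probability at most
$$\eta+\mathbb P\big(|E|\le k,\ \Delta(D,(h,E))\text{ meets }W\cup(S\setminus E)\big). \tag{7}$$

Draw $W'$ from $P$ independently of everything else. By Lemma 2, we can couple $E$ with a set $E'\sim\pi_{W'}(\cdot\mid S,h)$ so that they differ with probability at most $\eta$. We replace $E$ by $E'$ in (7) at this cost. Write $\Delta=\Delta(D,(h,E'))$ when $|E'|\le k$, and $\Delta=\emptyset$ otherwise.

*The extra samples.* Given the tagged dataset and $(S,h,E')$, the set $W$ is a uniformly random subset of $D\setminus S$ of size $m-n$. It meets $\Delta$ with probability at most $J(m-n)/(N-n)\le\eta$.

*The undisclosed training samples.* Condition on $W'$, and consider the following attack against $\pi_{W'}$. Given $(h,E',V)$, it adds $N-M'$ fresh samples to $V$ and sorts by tag to form $D$. It then names an element of $(\Delta\cap V)\setminus E'$, if there is one.

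The joint law of $(D,S,h,E')$ is the same as above. Given these variables, $V\setminus S$ is a uniformly random subset of $D\setminus S$, and it meets $\Delta$ with probability at most $J(M'-n)/(N-n)\le\eta$. Outside that event, the attack succeeds whenever $\Delta$ meets $S\setminus E'$. No randomized attack beats the Bayes attack, so
$$\mathbb P(\Delta\text{ meets }S\setminus E')\le\mathbb E\,\mathrm{leak}(\pi_{W'})+\eta.$$

The total failure probability is at most $4\eta+\mathbb E[\mathrm{leak}(\pi_W)+\mathrm{excess}(\pi_W)]\le8\eta$. Running the algorithm with $\eta/8$ gives the stated guarantee.

For the sample size, we have $m\le TbM$, where $T=\tilde O((k+1)^2/\eta^4)$ and $b=\tilde O((k+1)^2/(\eta^4\gamma^2))$. Substituting into $N=\lceil mJ/\eta\rceil$ completes the proof. ∎

### Proof of Theorem 1

Apply Theorem 3 with $k=n$, failure probability $\eta/2$, and $\gamma=\eta/4n$. The case $|E|=n+1$ is impossible. With probability at least $1-\eta/2$, the mechanism therefore outputs $(h,E)$ and $\mathrm{conf}(E\mid h,U)\ge1-\gamma$. The latter implies $E\subseteq\mathtt{Att}(h,U)$.

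The singleton confidences sum to $n$, so $|\mathtt{Att}(h,U)|\le n/(1-\gamma)\le2n$. A union bound under the posterior gives $\mathbb P(\mathtt{Att}(h,U)\not\subseteq S)\le2n\gamma=\eta/2$. ∎

### Proof of Theorem 2

Let $P$ be uniform on $R=\lfloor Mn/8\rfloor\ge Mn/9$ values. The training values are distinct except with probability $n^2/2R\le0.045$. When they are distinct, some decoy repeats a training value, except with probability $(1-n/R)^{M-n}\le0.001$. In that case the posterior of $S$ is uniform on at least two sets, so the attack outputs exactly $S$ with probability at most $1/2$.

By property 2, with probability at least $0.3$ the training values are distinct and the mechanism releases $(h,E)$ with $E\subsetneq S$. Let $C_v$ be the set of positions of $D$ holding the value $v$, and let $O_v$ be the set of outputs with $v\in h$ and $E\cap C_v=\emptyset$. We have shown that
$$\sum_{v\in\mathrm{supp}(P)}\mathbb P(\mathcal B(D)\in O_v)\ge0.3. \tag{8}$$

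Let $D^{-v}$ be $D$ with every copy of $v$ replaced by $0$. No output in $O_v$ discloses a position in $C_v$, so we may apply (1) once for each such position. For fixed $D$, this gives
$$\mathbb P(\mathcal B(D)\in O_v)\le e^{\epsilon|C_v|}\Big(\mathbb P\big(\mathcal B(D^{-v})\text{ releases some }h\ni v\big)+\frac\delta\epsilon\Big).$$

Choose the support of $P$ as $R$ random distinct values in $\{1,\dots,K\}$. Given the other support values, $C_v$ and $D^{-v}$, the value $v$ is uniform on $K-R+1$ possibilities. The probability on the right therefore averages to at most $n/(K-R+1)$.

Since $|C_v|$ is binomial and $\epsilon\le1$, we have $\mathbb Ee^{\epsilon|C_v|}\le e^{2\epsilon N/R}$. Letting $K\to\infty$ in (8) yields $0.3\le Re^{2\epsilon N/R}\delta/\epsilon$. The assumption on $\delta$ gives $0.3\epsilon/(R\delta)\ge\delta^{-1/2}$, so $N\ge R\log(1/\delta)/4\epsilon$. ∎

### Proof of Theorem 4

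Fix a learner $\mathcal A$, and let $\mathcal B$ be its mechanism from Theorem 3. There is a $P$ on which $\mathcal B$ releases a valid model with probability less than $v(N,k)+\eta$.

Let $\mathtt{Att}$ name the $(k+1)$-subset of $U$ with the largest confidence, and call that confidence $c^*(h,U)$. The probability that $h$ is valid and the attack fails equals
$$\mathbb E\big[\mathbf 1[h\text{ valid}]\,(1-c^*(h,U))\big].$$
On the event guaranteed by Theorem 3, either $\mathcal B$ releases $h$, or $|E|=k+1$ and hence $c^*\ge1-\eta$. The expectation is therefore less than $v(N,k)+3\eta$.

For a fixed pair $(P,\mathtt{Att})$, this failure probability is a continuous affine function of $\mathcal A$. The learners form a compact convex polytope. We have shown that the open sets on which these functions are below $v(N,k)+3\eta$ cover the polytope. Take a finite subcover. The minimax theorem gives one distribution over the corresponding pairs that works against every learner. ∎

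### Proof of Theorem 5

*Part 1.* The growth condition implies finite VC dimension. Enumerate $\mathcal C$, and let $\mathcal A$ return the first classifier consistent with its sample, or a fixed default if there is none. By the standard VC bound, for some $n>r$ it has error at most $\alpha$ with probability at least $1-\eta/3$.

We use a counting argument from Steinke and Zakynthinou (2020). On subsets of a fixed realizable lineup $U$, every output of $\mathcal A$ is the first classifier with its own labeling of $U$. There are thus at most $\Pi(M)$ possible outputs.

A fixed set of $r+1$ candidates lies in $S$ with probability at most $(n/M)^{r+1}$. A union bound over the outputs gives
$$\mathbb E\max_{|F|=r+1}\mathrm{conf}(F\mid h,U)\le\Pi(M)\,(n/M)^{r+1}.$$
Choose $M$ so that the right side is at most $\eta/6$. Then some set of size $r+1$ has confidence at least $1/2$ with probability at most $\eta/3$.

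Apply Theorem 3 with $k=r$, $\gamma=1/2$ and failure probability $\eta/3$. The mechanism releases $h$ with probability at least $1-2\eta/3$. Neither $n$ nor $M$ depends on $\delta$, which proves the claim.

*Part 2.* We may assume $\kappa\le\eta/n$. We prove the claim with failure probability $8r\eta$, which suffices after rescaling $\eta$.

**Step 1: one threshold, with a lineup.** Consider the task of learning thresholds on $[L]$ to error $1/24$, with arbitrary classifiers on $[L]$ as outputs. Fix any $M>n$, and take $\epsilon=0.1$ and $k=0$. We claim that $v(N,0)\le\eta$ for suitable $\delta$ and $L$.

If $v(N,0)>\eta$, some $(0.1,\delta)$-DP mechanism succeeds with probability at least $\eta$ on every realizable distribution. Run $\lceil\log(32)/\eta\rceil$ copies on disjoint samples, and select among their outputs by Theorem A.2 on fresh data. The result is $(0.1,\delta)$-DP and has error at most $1/16$ with probability at least $15/16$.

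This learner uses $s=O(\log(1/\delta))$ examples, with a constant depending only on $n,M,\eta$. Choose $\delta$ small enough that $\delta\le c/(s^2\log s)$. For large $L$, this contradicts Theorem A.1, proving the claim.

Theorem 4 now gives a distribution over $(P,\mathtt{Att})$. Against every learner, except with probability $4\eta$, either $\mathrm{err}_P(h)>1/24$ or the attack names a training sample.

**Step 2: the lineup as the data distribution.** Let $P_U$ be the empirical distribution of $U$, which is realizable. Take the random pair $(P_U,\mathtt{Att}(\cdot,U))$ as the new instance. Choose $M$ in Step 1 so large that each of the following has probability at most $\eta$:

- Sampling $n$ elements from $U$ with replacement produces a repeat. This has probability at most $n^2/M$. Otherwise, the sampling can be coupled to agree with the lineup game.
- We have $\mathrm{err}_P(h)>1/24$ but $\mathrm{err}_{P_U}(h)\le1/32$. The decoys are independent of $h$, so Hoeffding's inequality applies.
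- The attack correctly names a sample whose value occurs more than $\kappa M$ times in $U$. Copies of a value have equal posterior probability, and all these probabilities sum to $n$. This event therefore has probability at most $n/(\kappa M)$.

Hence, for every learner on $n$ i.i.d. examples from $P_U$, except with probability $7\eta$, either its error exceeds $1/32$ or the attack outputs a training example of mass at most $\kappa$.

**Step 3: $r$ thresholds.** Draw $r$ independent instances $(P_j,\mathtt{Att}_j)$ from Step 2, and place the $j$-th on the points $x_{j,1},\dots,x_{j,L}$. The definition of independent thresholds makes all these points distinct and makes $P=\frac1r\sum_jP_j$ realizable. The attack applies $\mathtt{Att}_j$ to the restriction of $h$ to block $j$, for each $j$.

Fix a learner and a block $j$, and condition on the other instances. Define a learner for block $j$ as follows. Given $n$ examples from $P_j$, draw $n$ uniform block labels. Keep each example whose label is $j$, and replace each other example by a fresh one from its block. Run the original learner and restrict its output to block $j$.

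Step 2 applies to this learner. Given the instances and labels, the discarded examples are independent of $h$. The probability that the attack's guess has $P_j$-mass at most $\kappa$ and equals a discarded example is thus at most $n\kappa\le\eta$.

By a union bound, except with probability $8r\eta$, every block with error at most $1/32$ yields a true training example of mass at most $\kappa$ under $P$. The block errors average to $\mathrm{err}_P(h)$, so at most $32r\,\mathrm{err}_P(h)$ blocks have larger error. ∎
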